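# The Cost of Smoothing in Multi-Class Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract** MSmoothBoost replaces the exponential loss of AdaBoost.OC by a bounded loss with a smoothing parameter $\lambda$, and was claimed to retain exponential convergence. We determine its worst-case training error up to constant factors. Consider $k$ classes, uniformly random output codes, and an arbitrary weak learner whose weighted error is at most a fixed $p<1/2$. The best of the first $T$ iterates has worst-case expected error
$$\Theta\big(\min\{1,\;K(\lambda+1/T)\}\big),\qquad K=\frac{k}{\ln(e+1/(\lambda k))}.$$
This holds for large $k$, $T\le e^{k/200}$ and $\lambda\ge\exp(-k^{s})$, where $s>0$ and the constants depend only on $p$. In particular, the error on noise-free data can stay above 99% for $\Omega(K)$ rounds, whereas AdaBoost.OC makes it small in $O(\log k)$ rounds. When $\lambda k$ is small, the lower bound extends to a family of bounded losses.

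**Keywords** Boosting · Smoothing · Output codes · Lower bounds

## 1 Introduction

Output codes allow a binary weak learner to be boosted into a multi-class classifier at little cost in the number of classes. In each round, AdaBoost.OC (Schapire 1997) splits the $k$ classes into two groups and asks for a classifier that tells them apart. If the splits are random and every answer has weighted error at most a fixed $p<1/2$, then $O(\log(k/\varepsilon))$ rounds bring the expected training error below $\varepsilon$.

The exponential loss behind this guarantee is sensitive to noise. Jin and Zhang (2007) therefore proposed MSmoothBoost, which caps the loss of each example at about $1/\lambda$. They bounded its training error by a product of per-round factors and concluded that the error still decreases exponentially. Those factors depend on the run, however, and can be arbitrarily close to one. For two classes, sigmoidal losses are known not to boost in general (Duffy and Helmbold 1999). This leaves open how the error depends on $\lambda$, $k$ and $T$. One might expect a tiny $\lambda$ to be harmless, since the initial loss of an example is only about $k$.

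In this paper we show that even $\lambda=e^{-\sqrt k}$ makes the worst-case number of rounds polynomial in $k$. We prove a lower bound of order $\min\{1,K(\lambda+1/T)\}$ for large $k$, $\lambda\ge\exp(-k/\ln^2k)$ and $T\le e^{k/200}$. It holds for all of the first $T$ iterates simultaneously, so early stopping does not help. We also prove a matching upper bound, including the logarithm in $K$, for $\lambda\ge\exp(-k^s)$ with $s=s(p)>0$.

The slowdown is a multi-class effect. For small $\lambda$, a weak learner can move a $K/k$ share of the initial loss onto a few examples that lie on the flat part of the loss function, where they carry almost no weight. It can then bring these examples back a little at a time. An example that is narrowly confused with one other class has weight only $O(1)$. Hence a constant amount of returned loss outweighs all such examples for a round, and the store lasts for order $K$ rounds.

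Section 2 discusses earlier work, Sect. 3 states the bounds, Sect. 4 draws their consequences, and Sect. 5 concludes. The main proofs are in the appendices.

## 2 Related Work

Boosting with output codes was introduced by Schapire (1997) and refined by Guruswami and Sahai (1999). Figure 1 gives MSmoothBoost in a form equivalent to that of Jin and Zhang (2007). Following them, we call the case $\lambda=0$ AdaBoost.OC.

> Given: $(x_1,y_1),\dots,(x_m,y_m)$ with labels in $\mathcal Y$, $|\mathcal Y|=k$, and $\lambda\ge0$. Set $\Phi_0=0$.
>
> For $t=1,\dots,T$:
> 1. Generate a coding function $f_t:\mathcal Y\to\{-1,1\}$.
> 2. Let $z_{t-1}(i,y)=\Phi_{t-1}(y_i,x_i)-\Phi_{t-1}(y,x_i)$ and $S_{t-1}(i)=\sum_{y\ne y_i}e^{-z_{t-1}(i,y)}$.
> 3. Let $w_t(i)=(1+\lambda S_{t-1}(i))^{-2}\sum_{y:f_t(y)\ne f_t(y_i)}e^{-z_{t-1}(i,y)}$.
> 4. Obtain a $\pm1$-valued $h_t$ for the labels $f_t(y_i)$. Let $\epsilon_t$ be its error under the normalized weights $w_t$.
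> 5. Let $\alpha_t=\frac14\ln\frac{1-\epsilon_t}{\epsilon_t}$ and $\Phi_t(y,x)=\Phi_{t-1}(y,x)+\alpha_th_t(x)f_t(y)$.
>
> The classifier after $t$ rounds is $H_t(x)=\arg\max_y\Phi_t(y,x)$.

**Fig. 1** The MSmoothBoost algorithm

The closest work is that of Duffy and Helmbold (1999). They give conditions under which a binary potential lacks the boosting property, and apply them to the sigmoid of DOOM II. The idea that a bounded loss can be led to abandon examples comes from there. Our results are quantitative and two-sided, and concern the dependence on the number of classes. Treating the weak learner as an adversary goes back to Freund (1995).

Convergence rates are well understood for convex losses (Telgarsky 2012; Mukherjee et al. 2013). Multi-class rates appear in Mukherjee and Schapire (2013) and, for factorized classifiers, in Zou and Xu (2026). Long and Servedio (2010) showed that label noise defeats convex potential boosters, which motivates non-convex losses such as those of Li and Bradic (2015). We know of no earlier tight rate for a bounded multi-class loss.

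## 3 The Worst Case of Smoothed Boosting

As in the experiments of Jin and Zhang, the code is random. We take all values $f_t(y)$ to be independent uniform signs. A round with constant $f_t$ changes nothing and is skipped.

A *$p$-weak learner* returns hypotheses with $0<\epsilon_t\le p$. It may remember earlier rounds but cannot see future codes. Ties in $H_t$ are broken by a fixed order on $\mathcal Y$, and $err_t$ is the training error of $H_t$. We write
$$d=1-2\sqrt{p(1-p)},\qquad \Delta=\ln\frac1{\lambda k},\qquad K=\frac k{\ln(e+e^{\Delta})}.$$

Round $t$ *separates* two labels if $f_t$ differs on them. Example $i$ is *right* in round $t$ if $h_t(x_i)=f_t(y_i)$, and *wrong* otherwise. Put $a_t=2\alpha_t$, so that $\epsilon_t=1/(1+e^{2a_t})$. If $y$ is separated from $y_i$, then $z(i,y)$ rises by $a_t$ when $i$ is right and falls by $a_t$ when $i$ is wrong. Otherwise it is unchanged.

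Let $\kappa_t(i)$ be the fraction of $S_{t-1}(i)$ contributed by the labels that round $t$ separates from $y_i$. Its conditional mean given the past is $1/2$. Dropping the index $i$, we have
$$w_t=\kappa_tG(S_{t-1}),\qquad G(S)=\frac S{(1+\lambda S)^2}.$$

Up to a factor $1+\lambda$, the loss of Jin and Zhang is $L_t=\langle\psi(S_t)\rangle$, where $\psi(S)=S/(1+\lambda S)$ and $\langle\cdot\rangle$ averages over examples. Since $\psi$ is concave and $G(S)=S\psi'(S)$,
$$\psi(S_t)\le\psi(S_{t-1})+w_t(e^{\mp a_t}-1),\tag1$$
with the minus sign for right examples. Averaging gives the descent inequality behind their analysis:
$$L_t\le L_{t-1}-(1-\operatorname{sech}a_t)\langle w_t\rangle\le L_{t-1}-d\,\langle w_t\rangle.\tag2$$

We need one property of short random codes. Call $f_1,\dots,f_n$ *$\zeta$-balanced* if, for every class $c$ and every $I\subseteq\{1,\dots,n\}$, the number of labels $y\ne c$ separated from $c$ in exactly the rounds of $I$ is $(1\pm\zeta)k2^{-n}$. Let
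$$P_t=k\prod_{s\le t}\frac{1+e^{-a_s}}2 .$$

**Lemma 1** *Let $0<\zeta\le1/2$ and $\zeta k2^{-n}\ge2$. The first $n$ codes are $\zeta$-balanced except with probability $2^{n+1}\exp(-\zeta^2k2^{-n}/12)$. If they are, then for $t\le n$ every example satisfies*
$$\kappa_t\ge(1-\zeta)/2,\qquad S_t=(1\pm\zeta)P_te^{v},$$
*where $v$ is the sum of $a_s$ over the rounds $s\le t$ in which it was wrong.*

*Proof* By the Chernoff bound, except with the stated probability, each word of length $n$ is the codeword of $(1\pm\zeta/2)k2^{-n}$ classes. Omitting $c$ changes a count by at most one. Prefixes of a balanced code are balanced, by summation.

The term $e^{-z_t(i,y)}$ depends on $y$ only through its set of separating rounds. Its values over all $2^t$ sets add up to $e^v\prod_{s\le t}(1+e^{-a_s})$, which gives $S_t$. Among the labels with a given set of separating rounds before $t$, round $t$ separates a fraction at least $(1-\zeta)/2$, which gives $\kappa_t$. □

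### 3.1 Bounds for Training Errors

**Theorem 1** *For every $p\in(0,1/2)$ and $\delta\in(0,1)$ there are $c_0>0$ and $k_0$ such that the following holds. Let $k\ge k_0$, $\lambda\ge\exp(-k/\ln^2k)$ and $1\le T\le e^{k/200}$. There are a training set of distinct points with $k$ equally large classes, and a $p$-weak learner, for which MSmoothBoost satisfies, with probability at least $1-\delta$,*
$$\min_{1\le t\le T}err_t\ \ge\ \min\big\{1-\delta,\ c_0K(\lambda+1/T)\big\}.\tag3$$

The value of $p$ is arbitrary, so the conclusion holds even if every weak hypothesis is 99% accurate. The proof is in Appendix 1.

Inequality (2) readily gives an upper bound of order $k(\lambda+1/T)$. The next theorem gains the missing factor $k/K$, which can be polynomial in $k$.

**Theorem 2** *For every $p\in(0,1/2)$ there is a constant $C$ such that, for all $k\ge2$, $\lambda\ge\exp(-k^{d/6})$ and $T\ge1$, every training set and every $p$-weak learner,*
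$$\mathbb E\min_{1\le t\le T}err_t\ \le\ CK(\lambda+1/T).$$

To see where the logarithm comes from, note that $\ln S$ must grow by $\Delta$ before smoothing affects an example. In the construction, each round halves the remaining distance and also halves the loss, so about $k/\Delta$ is left on arrival. Appendix 2 shows that no weak learner can preserve more than a constant multiple of this.

For small $\lambda k$, the lower bound does not depend on the particular formula for the weights.

**Theorem 3** *Let $0<\beta\le1$. Let $g$ be continuous, with $0<g(x)\le\min\{1,x^{-1-\beta}\}$ for $x>0$ and $g\ge1/4$ on $[0,1]$. Replace the factor $(1+\lambda S)^{-2}$ in Fig. 1 by $g(\lambda S)$. Then Theorem 1 holds under the additional assumption $\lambda k\le c_0$, with $c_0$ and $k_0$ depending only on $p,\delta,\beta$.*

The corresponding loss is $\int_0^Sg(\lambda s)\,ds$. For instance, $g(x)=e^{-x}$ gives $(1-e^{-\lambda S})/\lambda$. This theorem is also proved in Appendix 1.

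## 4 Consequences

Table 1 gives the worst-case number of rounds needed for the best iterate to have expected error at most $1/2$. Its first row is the known bound $\mathbb E\,err_T\le(k-1)(1-d/2)^T$.

**Table 1** Worst-case number of rounds for fixed $p$ as $k\to\infty$

| Smoothing parameter | Rounds |
|---|---|
| $\lambda=0$ (AdaBoost.OC) | $O(\log k)$ |
| $\lambda=\exp(-k^s)$, $0<s<1$ | $\Omega(k^{1-s})$, tight for $s\le d/6$ |
| $\lambda=k^{-s}$, $s>1$ | $\Theta(k/\log k)$ |
| $\lambda k\to\infty$, including every fixed $\lambda>0$ | more than $e^{k/200}$ |

The training error bound of Jin and Zhang has factors $1-\nu_t\gamma_t^2$, where $\gamma_t=1-2\epsilon_t$ and $\nu_t=\langle w_t\rangle/L_{t-1}$. Theorem 1 shows that weak learning does not keep $\nu_t$ large enough for exponential decay. In the common range of Theorems 1 and 2, no analysis in terms of $p,k,\lambda,T$ can improve on $\min\{1,K(\lambda+1/T)\}$ by more than a factor depending on $p$.

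Bounded weights alone do not force this slowdown. Take $\lambda=1$ and change the exponent $-2$ in Fig. 1 to $-1$. The weights remain at most one, and the loss becomes the multi-class logistic loss $\ln(1+S)$ (cf. Collins et al. 2002). Inequality (2) still holds, $L_0=\ln k$, and every misclassified example has $G(S)\ge1/2$. Summing (2) gives $\mathbb E\min_{t\le T}err_t=O(\ln k/(dT))$.

## 5 Conclusion

We have determined the worst-case training error of MSmoothBoost with random codes, up to constant factors, for large $k$, $\lambda\ge\exp(-k^{d/6})$ and $T\le e^{k/200}$. Smoothing changes the dependence of the number of rounds on $k$ from logarithmic to at least polynomial.

The lower bound uses an adversarial weak learner, many classes, and a training set whose size we do not bound. It therefore does not conflict with the experiments of Jin and Zhang, which had at most ten classes. Whether it remains tight for $\lambda<\exp(-k^{d/6})$ is open.

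## Appendix 1 Proof of Theorems 1 and 3

We may assume $\delta\le1/4$, and it suffices to prove (3) with $1-2\delta$ in place of $1-\delta$. Write $G(S)=Sg(\lambda S)$. MSmoothBoost is the case $g(x)=(1+x)^{-2}$, $\beta=1$.

Let $a$ be a large integer. All comparisons between functions of $a$ below hold once $a$ exceeds a threshold depending on $p,\delta,\beta$. We then take $k$ large in terms of these and $a$. There are three cases:

- **(A)** $\lambda k\le e^{-4a}$, for any $g$ as in Theorem 3.
- **(B)** $e^{-4a}<\lambda k\le e^a$, for MSmoothBoost.
- **(C)** $\lambda k\ge2^{n(a)}$, for MSmoothBoost, where $n(a)=\lceil(1+e^{2a^3})\ln(1/\delta)\rceil$.

Case A gives Theorem 3. For Theorem 1, use Case C with one value $a'$, and Cases A and B with a value $a\ge n(a')$. Together these cover every $\lambda$ in the theorem.

### Step 1: The weak learner

We first use a continuum of examples, with mass $1/k$ in each class. Each example carries independent uniform variables $\xi_0,\xi_1,\ldots\in[0,1]$, of which $\xi_0$ serves to select subsets. It also carries an independent *release index* $r$, with
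$$\pi_r=\frac\delta2\Big(\frac1{(r+1)(r+2)}+\frac1T\Big)$$
as the probability of $r=0,\dots,T-1$. The remaining probability, at least $1-\delta$, is on $r=\infty$.

We fix steps $a_t\ge a$ in advance, so that $\epsilon_t=1/(1+e^{2a_t})<p$. In each round the learner forces some examples to be wrong and some to be right. The others are *free*, and are wrong exactly when $\xi_t<\eta_t$. If these three groups have total weights $X$, $R$ and $F$, the choice
$$\eta_t=\frac{\epsilon_t(X+R+F)-X}{F}$$
gives weighted error exactly $\epsilon_t$. Provided that
$$F>0,\qquad X\le\epsilon_tF,\qquad R\le F,\tag4$$
we have $0\le\eta_t\le2\epsilon_t$, and also $\eta_t\ge\epsilon_t$ when $X=0$.

If (4) ever fails, the learner *quits*: from that round on, all examples are free and $\eta_t=\epsilon_t$. It is thus always a $p$-weak learner, and the algorithm takes the prescribed steps. Note that $\eta_t$ depends only on $f_1,\dots,f_t$.

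The first stage lasts $t_0$ rounds, after which $a_t=a$. Put $t_1=t_0+a^3$ and $N=k2^{-t_0}$. We will have $2^{t_0}\le1+\Delta\le1+k/\ln^2k$ in Case A, and $t_0$ independent of $k$ otherwise. By Lemma 1, the event $\mathcal B$ that the first $t_1+1$ codes are $\frac12$-balanced has probability tending to one.

The classifier $H_t$ takes at most $2^t$ values, so
$$err_t\ge1-2^{t_1}/k\ge1-\delta\qquad(t\le t_1).\tag5$$
We may therefore assume $T>t_1$.

Call an example *clean* if it has never been wrong. In Cases A and B, we exclude from this term the stored examples defined next. Clean examples are free through round $t_1$.

### Step 2: Building the store

We show that, on $\mathcal B$, the learner completes the first stage without quitting, and that there are $q,S^*,G^*$ with the following properties. Write $Q=qG^*$.

- **(S1)** A fraction $q$ of each class is *stored*, and every stored example has $S_{t_0}\in[S^*/2,2S^*]$.
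- **(S2)** $G(S)\ge e^{-3a}G^*$ on $[S^*/2,2e^{2a}S^*]$, and $G(S)\le e^{9a}G^*(S^*/S)^\beta$ for all $S>0$.
- **(S3)** In each round $t_0+1,\dots,t_0+a^2$, if the learner has not quit earlier, the clean examples weigh at least $e^{a^2/2}Q$ in total.

*Case A.* Choose $t_0\ge1$ and $b\in[a,4a]$ with
$$(2^{t_0}-1)b-t_0\ln2=\Delta-3a.$$
This is possible because $\Delta-3a\ge a$ and the ranges of the left side for consecutive $t_0$ overlap. The equation implies $2^{t_0}\le1+\Delta$, and hence $N\ge K/2$.

For $t\le t_0$ take $a_t=2^{t_0-t}b$. The sum $A$ of these steps satisfies $Ne^A=e^{-3a}/\lambda$, and $P_{t_0}\in[N,2N]$. Store a fraction $q=4^{-a^2}e^{-A}$ of each class and force it to be wrong throughout the stage. All other examples are free.

Through round $t_1$, as long as the learner has not quit, the clean fraction of each class is at least
$$1-q-2\sum_{t\le t_1}\epsilon_t\ge1-\delta.\tag6$$
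Before round $t\le t_1$, a clean example has $P_{t-1}/2\le S\le k\le1/\lambda$, and $\kappa_t\ge1/4$. The clean examples therefore weigh at least $P_{t-1}/64$. For $t\le t_0$, Lemma 1 and $G(S)\le S$ give
$$X\le2qP_{t-1}e^{a_1+\dots+a_{t-1}}=2\cdot4^{-a^2}e^{b-2a_t}P_{t-1}\le\epsilon_tP_{t-1}/64 .$$
Thus (4) holds.

Take $S^*=G^*=P_{t_0}e^A$, so that $\lambda S^*\in[e^{-3a},2e^{-3a}]$ and $Q=4^{-a^2}P_{t_0}$. Lemma 1 gives (S1). The interval in (S2) lies below $1/\lambda$, where $G(S)\ge S/4$. The upper bound in (S2) follows from $G(S)\le\lambda^{-1}(\lambda S)^{-\beta}$. In the rounds of (S3), the clean weight is at least $2^{-a^2}P_{t_0}/64=2^{a^2}Q/64$, which suffices.

*Preliminaries for Cases B and C.* For MSmoothBoost, $|d\ln G/d\ln S|\le1$ and $G(S)\le1/(\lambda^2S)$. Hence (S2) holds with $G^*=G(S^*)$ whenever $\lambda S^*\ge e^{-4a}$. In the rounds of (S3), a clean example has $S\in[2^{-a^2}P_{t_0},2P_{t_0}]$, so its weight is at least
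$$2^{-a^2}G(P_{t_0})/4.\tag7$$

*Case B.* Take $t_0=0$, $S^*=N=k$ and $q=4^{-a^2}$. Property (S1) is immediate. Inequality (6) holds again, and (7) gives (S3).

In both Case A and Case B we have
$$N\ge K/2,\qquad Q\ge5^{-a^2}N,\qquad q\ge5^{-a^2}\lambda N.\tag8$$

*Case C.* Take $t_0=n(a)$ and $a_t=b=a^3$ for $t\le t_0$. An example is free until it is first wrong. It then becomes stored, and is forced to be right for the rest of the stage.

As long as the learner has not quit, the clean fraction during this stage is at least $(1-2\epsilon_1)^{t_0}\ge\delta^3$. Since $\lambda P_{t}\ge1$ for $t\le t_0$, Lemma 1 gives
$$X=0,\qquad R\le8e^{-b}G(P_{t-1}),\qquad F\ge\delta^3G(P_{t-1})/8.$$
So (4) holds and $\eta_t\ge\epsilon_1$. The stored fraction is therefore $q\ge1-(1-\epsilon_1)^{t_0}\ge1-\delta$.

Property (S1) holds with $S^*=P_{t_0}e^b$, and $Q\le4e^{-a^3}G(P_{t_0})$. The clean fraction stays above $\delta^3/2$ for another $a^2$ rounds, so (7) gives (S3).

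### Step 3: Releasing the store

Index the remaining rounds by $j=t-t_0\ge1$. A stored example is forced to be wrong while $j\le r$, and is free afterwards.

In Cases A and B, after round $t_1$ we *mark* clean examples making up a fraction
$$\omega=\min\{1-\delta,\ 6^{-a^2}N/T\}$$
of each class, as (6) permits. A marked example is forced to be wrong in round $t_1+1$. On $\mathcal B$, some label is first separated from its class in that round, so afterwards $\min_yz(i,y)=-a$. From then on it is forced to be right, unless that would leave no label with $z\le-a$. In that event it is forced to be wrong. This can happen only when $\min_yz>-2a$, so
$$-3a<\min_{y\ne y_i}z_t(i,y)\le-a\qquad(t>t_1).\tag9$$

In Case C nothing is marked. Examples that are neither stored nor marked are free. To verify (4), we estimate three weights.

**Unreleased examples.** For a stored example, let $\sigma=S_{t_0}$, and let $\bar S_j$ be the value that $S_{t_0+j}$ would take if the example were wrong in every round after $t_0$. Let $Y_j\le1$ be the average of $\sigma/\bar S_j$ over stored examples. Set $Y_j=0$ if the learner quit during the first stage.

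Each round multiplies $1/\bar S$ by
$$(1-\kappa+\kappa e^a)^{-1}\le1-\kappa+\kappa e^{-a}.$$
Since $\kappa$ has conditional mean $1/2$, we get $\mathbb EY_j\le(2/3)^j$. By Markov's inequality and a union bound, except with probability $\delta/4$,
$$Y_j\le(3/4)^j\quad\text{for all }j\ge a^2.\tag{10}$$
By (S1), (S2) and Jensen's inequality, the unreleased examples have total weight in round $j$ at most
$$2e^{9a}Q\,Y_{j-1}^\beta.\tag{11}$$

**Marked examples.** The path prescribed for a marked example depends only on its class $c$ and on the codes, so it is defined whether or not the learner quits. Along this path, let
$$V_{a^3}=\sum_{y\ne c}2^{-z_{t_1}(y)/a}.$$
For $j>a^3$, let $V_j$ be the corresponding sum at time $t_0+j$ with two changes:

- Omit one label $y^\circ$ that minimizes $z$.
- Multiply the sum by $2/3$ if $z(y^\circ)\le-2a$.

Set all $V_j$ to zero outside $\mathcal B$. On $\mathcal B$, (9) and $e^a\ge2$ give $S_{t_0+j}\le e^{3a}(1+V_j)$ for $j>a^3$. The same holds at $j=a^3$, where all $z\ge0$.

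Since $\prod_{n\ge0}(1+2^{-2^n})=2$,
$$\mathbb EV_{a^3}\le k\prod_{t\le t_1}\frac{1+2^{-a_t/a}}2\le2N(3/4)^{a^3},\qquad V_{a^3+1}\le2V_{a^3}.$$

Consider any later round. Its code is independent of $\mathcal B$. Omitting the old minimizer instead of the new one can only increase the new sum. For $y\notin\{c,y^\circ\}$, the events that $y^\circ$ and $y$ are separated from $c$ are independent fair coins. The term of $y$, including the multiplier, changes by at most the following factor.

| Separated from $c$ | neither | $y$ only | $y^\circ$ only | both | mean |
|---|---|---|---|---|---|
| $z(y^\circ)>-2a$ | 1 | 1/2 | 1 | 4/3 | 23/24 |
| $z(y^\circ)\le-2a$ | 1 | 1/2 | 3/2 | 3/4 | 15/16 |

Indeed, if $y^\circ$ is not separated, the example is right and the minimum is unchanged. In the first row, being wrong switches the multiplier to $2/3$. In the second row the example is always right.

It follows that $\mathbb EV_j\le5N(23/24)^j$ for $j\ge a^3$. By Markov's inequality and a union bound, except with probability $\delta/4$, the average of $V_j$ over classes is at most $N(0.98)^j$ for all such $j$. The marked examples then have total weight in round $j>a^3$ at most
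$$e^{3a}\big(\omega+N(0.98)^{j-1}\big).\tag{12}$$

**Free examples.** We use the following fact.

**Lemma 2** *Let $\Pi$ be a $k\times k$ stochastic matrix with zero diagonal, and let $f$ be a random coding function. Except with probability $e^{-k/128}$,*
$$\sum_{c,y}\Pi(c,y)[f(c)\ne f(y)]\ge k/16.$$

*Proof* Averaging over all subsets gives a set $U$ with $\sum_{c\in U,y\notin U}\Pi(c,y)\ge k/4$. Condition on $f$ outside $U$. The variables $\sum_{y\notin U}\Pi(c,y)[f(c)\ne f(y)]$, for $c\in U$, are independent, lie in $[0,1]$, and have total mean at least $k/8$. Hoeffding's inequality finishes the proof. □

Suppose that (S1) holds and that the learner has not quit before round $j$. Fix the earlier codes. The *seed* of a stored example consists of its class and all its variables $\xi$. For a given seed and $0\le r<j$, let $S^{(r)}$ be its value of $S$ before round $j$ when its release index is $r$. Then:

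1. $S^{(j-1)}\ge\sigma$, because that example has been wrong in every round since $t_0$.
2. $S^{(r+1)}\le e^{2a}S^{(r)}$, because the two paths differ in at most one round.
3. $S^{(0)}\le2\sigma$ for at least half the stored seeds of each class.

For the third claim, average over the variables $\xi_t$ with $t>t_0$. Each separating round multiplies the mean of a term of $S^{(0)}$ by $(1-\eta_t)e^{-a}+\eta_te^a\le3e^{-a}\le1$. Markov's inequality gives the claim.

For each seed with $S^{(0)}\le2\sigma$, select the least $r$ with $S^{(r)}\ge\sigma$. The selected example is free in round $j$ and has $S\in[\sigma,e^{2a}\sigma]$. By (S2), it has $G(S)\ge e^{-3a}G^*$. Its release index has probability at least $\pi_{j-1}\ge\frac\delta4(j^{-2}+T^{-1})$.

Let $\Pi(c,y)$ be the average of the selected example's ratio $e^{-z(y)}/S$ over these seeds in class $c$, with $\Pi(c,c)=0$. This stochastic matrix is determined before the code of round $j$ is drawn. By Lemma 2, except with conditional probability $e^{-k/128}$,
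$$F\ \ge\ \frac q2\,\pi_{j-1}\,e^{-3a}G^*\cdot\frac1{16}\ \ge\ e^{-4a}Q\,(j^{-2}+T^{-1}).\tag{13}$$

### Step 4: The learner does not quit

Since $Te^{-k/128}\to0$ and $\Pr(\mathcal B)\to1$, all the exceptional events together have probability at most $\delta$. Suppose that none occurs. We verify (4) by induction on $j$.

For $j\le a^2$ we have $R=0$ and, by (11), $X\le2e^{9a}Q$. Property (S3) gives (4).

For $j>a^2$, (10) makes (11) at most $e^{-7a}Qj^{-2}$. Marked examples exist only for $j>a^3$. There, (8) and the choice of $\omega$ make (12) at most $e^{-7a}Q(j^{-2}+T^{-1})$. Since $\epsilon_t\ge e^{-2a}/2$, (13) gives
$$X+R\le2e^{-7a}Q(j^{-2}+T^{-1})\le\epsilon_tF,$$
and (4) holds.

### Step 5: The error, and a finite training set

For $t\le t_1$ use (5). For $t>t_1$, every marked example is misclassified, by (9). So is every stored example with $r=\infty$: on $\mathcal B$, some label is first separated from its class in round $t_0+1$, and has $z\le-a$ from then on.

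In Cases A and B this gives $err_t\ge\omega+(1-\delta)q$, and (8) yields (3). In Case C it gives $err_t\ge(1-\delta)^2\ge1-2\delta$.

There are finitely many code sequences of length $T$. The classes and the sets of wrong examples, over all these sequences and rounds, therefore generate a finite partition. Discard its null cells. Approximate the remaining masses by positive rationals, keeping the classes equal, and represent each cell by a proportional number of distinct points. Keep the same hypotheses.

By induction on $t$, every $\epsilon_t$ and $z_t$ is continuous in the masses. A close enough approximation thus preserves $0<\epsilon_t<p$ in every round that is not skipped, for every code sequence. It also keeps negative every value $z\le-a$ used above, and (5) is unaffected. □

## Appendix 2 Proof of Theorem 2

A misclassified example has $S\ge1$. If $S\le1/\lambda$, then $G(S)\ge1/4$. Otherwise $\psi(S)\ge1/(2\lambda)$. Hence
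$$err_t\le4\langle G(S_t)\rangle+2\lambda L_t.$$
By (2), $L_t$ is nonincreasing and $\mathbb E(L_t-L_{t+1})\ge\frac d2\mathbb E\langle G(S_t)\rangle$. For any fixed $\tau$ with $1\le\tau\le T/2$, averaging over $t=\tau,\dots,T-1$ gives
$$\mathbb E\min_{1\le t\le T}err_t\le\Big(\frac{16}{dT}+2\lambda\Big)\mathbb EL_\tau.\tag{14}$$

If $\Delta$ is below a constant depending on $p$, then $L_1\le k=O(K)$. The theorem follows with $\tau=1$, the case $T=1$ being trivial.

So assume that $\Delta$ is large. Since $\Delta\le k^{d/6}$, $k$ is large too. Put $\tau=\lceil(2/d)\ln\Delta\rceil$. Then $2^\tau\le k^{1/4}$ and $K\ge2\tau$, so the theorem is trivial for $T<2\tau$. By Lemma 1, the first $\tau$ codes are $(1/\Delta)$-balanced except with probability $1/k$. Since always $L_\tau\le k$, it suffices by (14) to prove $L_\tau=O(k/\Delta)$ for balanced codes.

Define
$$\rho_t=\frac{1+\operatorname{sech}a_t}2\in\Big[\frac12,\,1-\frac d2\Big],\qquad M_t=k\prod_{s\le t}\rho_s,\qquad\theta_t=\frac{d\Delta}{4}\cdot\frac{M_t}k .$$
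*Flag* an example permanently when it is wrong in a round with $a_t>\theta_t$. Let $B_t$ be the contribution of the flagged examples to $L_t$.

Since $\sum_t\theta_t\le\Delta/2$, an unflagged example has $\lambda S\le\lambda ke^{\Delta/2}=e^{-\Delta/2}$. Its weight in round $t\le\tau$ therefore satisfies
$$w_t=\frac{\kappa_t\,\psi(S_{t-1})}{1+\lambda S_{t-1}}\ge\frac{1-2/\Delta}2\,\psi(S_{t-1}).\tag{15}$$
Substituting in (2) gives
$$L_t\le(\rho_t+1/\Delta)L_{t-1}+B_{t-1}/2.\tag{16}$$

Every example has $w_t\le\psi(S_{t-1})$, so the wrong examples weigh at most $e^{-2a_t}L_{t-1}$ in total. By (1), the loss of the examples already flagged grows by at most $\min\{e^{a_t}B_{t-1},e^{-a_t}L_{t-1}\}$. A newly flagged example has $\psi(S_t)\le e^{a_t}\psi(S_{t-1})\le4e^{a_t}w_t$ by (15), and such examples exist only if $a_t>\theta_t$. Thus
$$B_t\le B_{t-1}+\min\{e^{a_t}B_{t-1},\,e^{-a_t}L_{t-1}\}+4e^{-\theta_t}L_{t-1}.\tag{17}$$

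Put $\ell_t=L_t/M_t$, $\chi_t=B_t/M_t$ and $\Gamma=29^{2/d}$. Choose $\theta^*\ge1$, depending only on $p$, such that
$$\Gamma\sum_{n\ge0}\exp\big(-\theta^*(1-d/2)^{-n}\big)\le\tfrac14.$$
Let $t^*$ be the first index with $\theta_{t^*}<\theta^*$. Since $\theta_\tau\le d/4$, we have $t^*\le\tau$. We claim that
$$\ell_t\le2,\qquad\chi_t\le\Gamma e^{-\theta_t}\qquad(0\le t\le t^*).\tag{18}$$

This holds at $t=0$, where $\ell_0\le1$ and $\chi_0=0$. Suppose that it holds before $t$. For $s<t$ we have $\theta_s\ge\theta^*(1-d/2)^{-(t-1-s)}$, so $\sum_{s<t}\chi_s\le1/4$. Dividing (16) by $M_t$ gives $\ell_t\le(1+2/\Delta)\ell_{t-1}+\chi_{t-1}$. Iterating,
$$\ell_t\le\tfrac54(1+2/\Delta)^\tau\le2.$$

For the second part of (18), bound the minimum in (17) by a geometric mean with exponents $\rho_t$ and $1-\rho_t$. For any $\chi\ge0$,
$$\min\{e^{a_t}\chi,\,e^{-a_t}\}\le\chi^{\rho_t}e^{a_t(2\rho_t-1)}=\chi^{\rho_t}e^{a_t\operatorname{sech}a_t}\le e\,\chi^{\rho_t}.$$
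Divide (17) by $M_t$, and use $\chi_{t-1}\le1$, $\ell_{t-1}\le2$ and $\theta_t=\rho_t\theta_{t-1}$. We obtain
$$\chi_t\le(2+4e)\chi_{t-1}^{\rho_t}+16e^{-\theta_t}\le\big(13\,\Gamma^{1-d/2}+16\big)e^{-\theta_t}\le\Gamma e^{-\theta_t}.$$
This proves (18). Finally,
$$L_\tau\le L_{t^*}\le2M_{t^*}\le\frac{8\theta^*}{d}\cdot\frac k\Delta=O(K).\qquad\square$$
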